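# Monotone Schedulers for Parallel Execution Fee Markets: The Value of Idle Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A blockchain that executes transactions in parallel can charge each block for its makespan. Acilan, Constantinescu, Heimbach and Wattenhofer proposed such a mechanism. They proved its incentive properties assuming a *monotone* scheduler: adding, enlarging or bundling transactions never shortens the schedule. The optimal scheduler is monotone, but it is NP-hard to compute. We ask which efficient schedulers are monotone, and find that the answer depends on whether threads may wait on purpose.

On $n\ge4$ threads, no greedy scheduler is monotone, whatever its running time. On $n\ge10$ threads, adding just two transactions can make *every* greedy scheduler faster by a factor $\Theta(n)$. If transactions may start only at time zero or when another one finishes, then no polynomial-time monotone scheduler has approximation ratio below 2 unless P = NP, even on blocks without conflicts. On such blocks, 2 is the exact threshold when lengths are unary and $n$ is part of the input. Deliberate waiting removes this barrier. We give monotone approximation schemes for conflict-free blocks and, for fixed $n$, for blocks whose access lists have bounded time-weighted average size.

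## 1 Introduction

Under parallel execution, the time that a block takes depends on how its transactions are scheduled. If fees reflect that time, the scheduler becomes part of the fee rule, and its irregularities become opportunities for users. Someone who can shorten the schedule by declaring unnecessary storage keys, for example, may pay less by doing so.

Acilan et al. [1] give a framework for such fee rules, which they call *gas computation mechanisms* (GCMs). Their recommended block-level rule is the *time-proportional makespan* (TPM) GCM, which divides the makespan among transactions in proportion to their execution times. They note that practical systems use greedy heuristics in place of optimal schedules. To cover non-optimal schedulers, they prove their guarantees under three monotonicity assumptions, which they verify for the optimal scheduler.

This leaves a question: *can a scheduler satisfy these assumptions, run efficiently, and still make good use of its threads?* An ordinary approximation algorithm does not settle it, because an arbitrarily small error can reverse the order of two makespans.

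**Our Contributions.** We first observe that the assumptions are also necessary for the guarantees of TPM (Lemma 2). We then study three degrees of freedom to leave threads idle.

- **Greedy schedulers** start a transaction whenever they can. None is monotone for $n\ge4$ threads. For $n\ge10$, each assumption fails by a factor approaching $(n-6)/3$ after only two changes to a block, and the linear order is tight (Theorem 3).
- **Prompt schedulers** may wait for another transaction, but not for a timer. Unless P = NP, no polynomial-time monotone one has ratio below 2 on conflict-free blocks, for any $n\ge2$ (Theorem 5). We attain ratio 2 on those blocks in pseudo-polynomial time and, for fixed $n$, in subexponential time (Theorem 10).
- **Schedulers that may wait freely** can be monotone, polynomial-time and within $1+\varepsilon$ of optimal. This holds on conflict-free blocks and, for fixed $n$, on blocks with bounded time-weighted average access list size (Theorem 12). On these blocks, TPM can be computed efficiently at almost no loss of parallelism.

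## 2 Model

We use the model of [1]. A *transaction* $x$ has a rational *length* $t(x)>0$ and a finite non-empty set $K(x)$ of storage keys from an infinite universe. A *block* $T$ is a finite multiset of transactions, with total length $t(T)$. Numbers are encoded in binary unless stated otherwise.

Two transactions *conflict* if they share a key, and are *compatible* otherwise. The *components* of a block are those of its conflict graph. Every graph is a conflict graph: use one key per edge and one private key per vertex.

The *load* of a key is the total length of the transactions that access it. The *area* of a block is $A(T)=\sum_x t(x)|K(x)|$, which is also the sum of all loads. Its *width* $A(T)/t(T)$ is the time-weighted average size of an access list.

There are $n\ge2$ threads. A *schedule* runs each $x$ on one thread during an interval $[s,s+t(x))$ with $s\ge0$. Transactions that conflict or share a thread must not overlap. The *makespan* is the last completion time. A deterministic *scheduler* produces a schedule for every block. We write $v(T)$ for its makespan, with $v(\varnothing)=0$, and $\mathrm{OPT}(T)$ for the optimum. The scheduler has *ratio* $\rho$ on a class of blocks if $v\le\rho\cdot\mathrm{OPT}$ on that class.

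TPM charges each $x\in T$ the amount
$$\mathsf{gas}_T(x)=\frac{t(x)}{t(T)}\,v(T).$$

There are three operations on blocks. One can *add* a transaction. One can *enlarge* a transaction by increasing its length or extending its key set. One can *bundle* $x$ and $y$ into a transaction with length $t(x)+t(y)$ and keys $K(x)\cup K(y)$. We need four GCM properties from [1].

- *Storage Key-Time Monotonicity:* enlarging a transaction does not reduce its gas.
- *Set Inclusion:* for $T_1\subseteq T_2$ disjoint from $T$, the total gas of $T_1$ in $T\cup T_1$ is at most that of $T_2$ in $T\cup T_2$.
- *Transaction Bundling:* bundling two transactions does not reduce their total gas.
- *Efficiency:* the total gas of $T$ is $v(T)$.

**Definition 1 (Block Order).** Write $T\preceq T'$ if there is a map $f:T\to T'$ such that $K(x)\subseteq K(f(x))$ for all $x\in T$, and $t(f^{-1}(y))\le t(y)$ for all $y\in T'$.

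Such a map sends conflicting transactions to equal or conflicting ones, so it maps each component into a component. Total length, area and every key load are non-decreasing along $\preceq$. So is OPT, since $f^{-1}(y)$ can be run consecutively in the interval of $y$.

## 3 Scheduler Properties

We consider four properties and then show which combinations are unattainable. The first collects assumptions (S1)–(S3) of [1].

**Property 1 (Monotone).** Adding, enlarging or bundling transactions never decreases $v$.

**Lemma 2.** *The following are equivalent:*

1. *The scheduler is monotone.*
2. *$T\preceq T'$ implies $v(T)\le v(T')$.*
3. *TPM satisfies Storage Key-Time Monotonicity, Set Inclusion and Transaction Bundling.*

*Proof.* Each operation moves upward in $\preceq$. Conversely, if $T\preceq T'$, we obtain $T'$ by bundling each preimage, enlarging the results and adding the missing transactions. Hence (1) and (2) are equivalent. That (1) implies (3) is proved in [1].

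Assume (3). Set Inclusion with $T=\varnothing$ shows that adding does not decrease $v$. Bundling and extending key sets leave the affected share of $t(T)$ unchanged, so they cannot decrease $v$ either. Increasing a length is an addition followed by a bundling. ∎

**Property 2 (Greedy).** Whenever a thread is idle, every transaction that has not yet started conflicts with a running one.

**Property 3 (Prompt).** Every transaction starts at time 0 or at the completion time of another transaction.

Threads that work through prescribed lists and wait only for locks produce prompt schedules. Greedy schedules are prompt, because a transaction starting at any other time could have started slightly earlier.

In a prompt schedule, the completion time of $x$ is the total length of a back-to-back chain that starts at 0 and ends with $x$. In particular, *the makespan is a subset sum of the lengths*. Call a block *generic* if its subsets have distinct total lengths. In a prompt schedule of a generic block, no two transactions finish simultaneously.

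**Property 4 (Polynomial-Time).** The schedule is computed in time polynomial in the encoding length of the block, and also in $n$ when $n$ is part of the input.

A greedy scheduler can inspect the whole block and choose cleverly among the available transactions. Our first theorem shows that no such choices make it monotone. Say that $(T,T')$ is a *$c$-anomaly* if $T\preceq T'$ and every greedy schedule of $T$ is at least $c$ times as long as every greedy schedule of $T'$.

**Theorem 3.** *Let $\varepsilon>0$.*

1. *For $n\ge4$ there is an $(n/3-\varepsilon)$-anomaly. Hence no greedy scheduler is monotone.*
2. *For $n\ge10$ and each of the three operations, there is an $((n-6)/3-\varepsilon)$-anomaly in which $T'$ results from applying that operation twice to $T$.*
3. *Every greedy scheduler satisfies $v(T)\le\frac{n+1}{2}v(T')$ whenever $T\preceq T'$.*

The proof is in Appendix A. It uses a block that can be executed in wide batches. The last transaction of a batch forces any greedy scheduler into a mode with only three running transactions, and that mode sustains itself. Two additional transactions prevent it.

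Efficiency and Set Inclusion together imply that adding transactions never decreases $v$. The theorem therefore has a consequence for every GCM.

**Corollary 4.** *With a greedy scheduler on $n\ge10$ threads, no GCM satisfies both Efficiency and Set Inclusion.*

Promptness is compatible with monotonicity, since an optimal schedule can be shifted left until it is prompt. Here the obstacle is computational.

**Theorem 5.** *Consider a prompt scheduler for which bundling never decreases $v$.*

1. *Suppose that $v<2\,\mathrm{OPT}$ on all non-empty conflict-free blocks. For any fixed $n\ge2$, the scheduler is not polynomial-time unless P = NP. Under the Exponential Time Hypothesis (ETH), it does not even run in time $2^{o(|T|)}$ times a polynomial. If $n$ is part of the input, it is not polynomial-time on unary integer lengths unless P = NP.*
2. *Suppose that $v<\frac43\mathrm{OPT}$ on all non-empty blocks of single-key transactions. For any fixed $n\ge2$, the scheduler is not polynomial-time unless P = NP.*

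*Proof.* Partition asks whether $m$ positive integers with sum $2B$ can be split into two sets of sum $B$. It is NP-hard [8], and under ETH it cannot be solved in time $2^{o(m)}$ times a polynomial [12].

(1) Let $T$ contain one transaction per integer and $n-2$ transactions of length $B$, each with its own key. If there is no partition, then $v(T)\ge\mathrm{OPT}(T)>B$.

If there is a partition, bundle its two sides. This gives a conflict-free block $T'$ of $n$ transactions of length $B$. By promptness, $v(T')$ is a multiple of $B$. It is less than $2B$, so $v(T)\le v(T')=B$. Thus $v(T)$ decides Partition.

For variable $n$, apply the same argument to 3-Partition, bundling the $n$ triples. This problem is NP-hard for unary inputs [8].

(2) Give the $m$ transactions one common key. Add two transactions of length $2B$ and $n-2$ of length $3B$, each with its own key. A schedule of makespan $3B$ fills every thread and puts the two transactions of length $2B$ on different threads, so it yields a partition.

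Conversely, bundle the two sides of a partition to get $T'$. Run one bundle before one transaction of length $2B$, and the other bundle after the other. This shows $\mathrm{OPT}(T')=3B$. Since $v(T')$ is a multiple of $B$ below $4B$, we get $v(T)\le3B$. ∎

On two threads, sequential execution has ratio 2. Unless P = NP, it is therefore worst-case optimal among prompt, monotone, polynomial-time schedulers, even when no transactions conflict.

## 4 Scheduler Proposals

Theorem 5 leaves two options: keep promptness and accept a factor 2, or allow deliberate waiting. Each proposal below specifies $v$ on all non-empty blocks. Section 5 shows that a schedule with exactly this makespan can be found.

### 4.1 Schedulers with Promptness

Here $v$ must be both monotone and a subset sum. Our first choice comes from fair division. It is the AnyPrice share for chores of Babaioff, Ezra and Feige [2], with entitlement $2/n$.

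**Definition 6 (AnyPrice Scheduler).** Let $v(T)$ be the least $z$ for which some random set of components always has total length at most $z$ and contains each component with probability at least $2/n$.

The second choice discretizes the dual, price-based definition of that share. Finer prices get lower thresholds, which will let us ignore all sufficiently fine prices without changing the value.

**Definition 7 (Token Scheduler).** For $j\ge1$, put
$$\theta_j=\frac{2}{n+2}+\frac1j\left(\frac2n-\frac2{n+2}\right).$$
A *placement* distributes $2^j$ tokens among the components. Its *cost* is the least total length of a set of components holding at least $\theta_j2^j$ tokens. Let $b_j(T)$ be the largest cost of a placement, and let $v(T)=\max_{j\ge1} b_j(T)$.

### 4.2 Schedulers without Promptness

A schedule can be delayed so that it ends at any later time. It therefore suffices to find a monotone upper bound on a makespan that we can achieve.

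**Definition 8 (Neighborhood Scheduler).** Let $N[x]$ consist of $x$ and the transactions that conflict with it. Set
$$v(T)=\frac{t(T)}n+\Bigl(1-\frac1n\Bigr)\max_{x\in T}t(N[x]).$$

To get close to OPT, we test candidate deadlines. Fix positive integers $d$ and $1/\varepsilon$, and rescale time so that the deadline is 1.

For $\delta>0$, call a key *heavy* if its load is at least $\delta$. Call a transaction *long* if its length is at least $\delta$, and *short* otherwise. All keys of a long transaction are heavy. A *$\delta$-relaxed schedule* divides $[0,1)$ into finitely many intervals and runs a multiset of at most $n$ transactions in each, subject to three conditions:

- No two members of a multiset, including two copies of one transaction, share a heavy key.
- Every $x$ runs for total time $t(x)$, counted with multiplicity.
- Every long transaction runs without interruption.

We use a constant $\delta=\delta(n,d,\varepsilon)$ specified in Appendix B.

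**Definition 9 (Packing and Relaxation Schedulers).** To test $T$ at deadline $D$, first divide all lengths by $D$.

- The *packing test* accepts if $t(T)\le n$, every component has length at most 1, and the component lengths, rounded down to multiples of $\varepsilon^2$, fit into $n$ bins of size 1.
- The *relaxation test* accepts if $t(T)\le n$, $A(T)\le dn$, and a $\delta$-relaxed schedule exists.

Each test defines a scheduler. In the original units, let $D$ be the least integer power of $1+\varepsilon$ at which the test accepts, and set $v(T)=\min\{t(T),(1+3\varepsilon)D\}$.

## 5 Analysis of the Schedulers

Table 1 summarizes the results. The proposed schedulers are monotone on *all* blocks. Only their approximation ratios depend on the class of blocks.

| Scheduler | Monotone | Prompt | Running time | Ratio |
|---|---|---|---|---|
| Sequential | ✓ | ✓ | polynomial | $n$ |
| Optimal | ✓ | ✓ | NP-hard | 1 |
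| Any greedy, $n\ge4$ | ✗ | ✓ | arbitrary | at most $(n+1)/2$ |
| AnyPrice | ✓ | ✓ | pseudo-polynomial | 2 if conflict-free |
| Token | ✓ | ✓ | subexponential for fixed $n$ | 2 if conflict-free |
| Neighborhood | ✓ | ✗ | polynomial | $d+1$ with at most $d$ keys each |
| Packing | ✓ | ✗ | polynomial for fixed $\varepsilon$ | $1+7\varepsilon$ if conflict-free |
| Relaxation | ✓ | ✗ | polynomial for fixed $n,d,\varepsilon$ | $1+7\varepsilon$ at width at most $d$ |

*Table 1: Comparison of schedulers.*

### 5.1 Schedulers with Promptness

**Theorem 10.** *The AnyPrice and Token schedulers are monotone, can be realized by prompt schedules, and have ratio 2 on conflict-free blocks. On unary integer lengths, AnyPrice is polynomial-time with $n$ part of the input. For fixed $n$ and $m$ transactions with binary lengths, Token runs in time $2^{O(\sqrt m\log m)}$ times a polynomial.*

*Proof.* We treat AnyPrice here and Token in Appendix B.

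*Realization.* Suppose that $z$ is the total length of a set of components, that no component is longer than $z$, and that $z\ge 2t(T)/(n+2)$. Run that set consecutively on the first thread. Pack the other components, whose total length is at most $nz/2$, by first fit into bins of size $z$.

Any two used bins have total load greater than $z$. If $k\ge2$ bins are used, their total load therefore exceeds $kz/2$, so $k<n$. In all cases $n-1$ threads suffice for the bins. Running each bin consecutively from time 0 gives a prompt schedule of makespan exactly $z$.

The AnyPrice value meets these three conditions. It is the length of the longest set in the support of an optimal distribution. Every component occurs in some set of the support. Finally, the expected length is at least $2t(T)/n$.

*Monotonicity.* If $f$ witnesses $T\preceq T'$, take the preimage of an optimal random set for $T'$. It is a union of components of $T$, has length at most $v(T')$, and contains each component with probability at least $2/n$.

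*Ratio.* In a conflict-free block, each transaction is a component. Take the contents of two distinct, uniformly random threads of an optimal schedule.

*Running time.* For an integer $z\le t(T)$, consider the knapsack graph whose nodes $(i,s)$ record the length $s\le z$ selected among the first $i$ components. Sets of length at most $z$ correspond to paths, and distributions on them correspond to unit flows. The probability of selecting a component is linear in the flow. A linear program of polynomial size thus decides whether $v(T)\le z$. The same graph supplies a set of length exactly $v(T)$. ∎

With Theorem 5, this makes 2 the exact threshold on conflict-free blocks in two further settings. One is polynomial time with unary lengths and variable $n$, assuming P ≠ NP. The other is subexponential time for each fixed $n\ge2$, assuming ETH.

### 5.2 Schedulers without Promptness

**Lemma 11.** *The Neighborhood scheduler is monotone and polynomial-time. It has ratio $d+1$ on blocks with at most $d$ keys per transaction.*

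*Proof.* Monotonicity follows from $f(N[x])\subseteq N[f(x)]$.

Take any greedy schedule, let $x$ finish last, and let $L\le t(N[x])$ be the time during which some member of $N[x]$ runs. At all other times before the end, all threads are busy. The makespan is thus at most $L+(t(T)-L)/n\le v(T)$, and we delay the schedule to end at $v(T)$.

Every key has load at most OPT. So with at most $d$ keys per transaction, $t(N[x])\le d\cdot\mathrm{OPT}$ for all $x$. Also $t(T)/n\le\mathrm{OPT}$. ∎

**Theorem 12.** *The Packing and Relaxation schedulers are monotone.*

1. *Packing has ratio $1+7\varepsilon$ on conflict-free blocks. For fixed $\varepsilon$, it is polynomial-time with $n$ part of the input.*
2. *Relaxation has ratio $1+7\varepsilon$ on blocks of width at most $d$. Its running time is a computable function of $n,d,\varepsilon$ times a fixed polynomial in the input length.*

The main step is the following lemma, proved in Appendix B.

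**Lemma 13.** *Each test can be decided within the respective time bound of Theorem 12. If it accepts at $D$, a schedule of makespan at most $(1+3\varepsilon)D$ can be found within the same bound.*

*Proof of Theorem 12.* Let $f$ witness $T\preceq T'$. For monotonicity, it suffices to show that if $T'$ is accepted at $D$, then so is $T$. The bounds on total length, component length and area are inherited.

For the packing test, put each component of $T$ into the bin of its image. Rounding down is superadditive, so the rounded loads do not increase.

For the relaxation test, share the running time of each $y\in T'$ among the members of $f^{-1}(y)$. A long transaction of $T$ has a long image, whose single interval we divide consecutively. A key that is heavy in $T$ is heavy in $T'$, so no forbidden overlap arises.

By Lemma 13, or by sequential execution, we can find a schedule of makespan at most $v(T)$. We delay it to end at $v(T)$. Only the $O(\varepsilon^{-1}\log n)$ deadlines in $[t(T)/n,t(T)]$ need testing.

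On the stated classes of blocks, an optimal schedule witnesses acceptance at every $D\ge\mathrm{OPT}(T)$. Hence $v\le(1+3\varepsilon)(1+\varepsilon)\mathrm{OPT}\le(1+7\varepsilon)\mathrm{OPT}$. ∎

Some restriction is needed, even on blocks that are trivial to schedule. Call a block *batched* if it consists of groups of at most $n$ unit-length transactions, with two transactions conflicting exactly when they lie in different groups. Every greedy schedule of a batched block is optimal.

**Theorem 14.** *Let $\varepsilon>0$, let $n$ be part of the input, and let access lists be unbounded. Unless P = NP, no polynomial-time monotone scheduler has ratio $n^{1-\varepsilon}$ on batched blocks.*

*Proof.* Given a graph $H$ on $n$ vertices, let $T$ be a block of unit-length transactions with conflict graph $H$. Fix an optimal coloring, and add a fresh shared key to every pair of differently colored transactions. The resulting block $T'\succeq T$ is batched and has optimum $\chi(H)$. Thus $v(T)\le v(T')\le n^{1-\varepsilon}\chi(H)$.

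Rounding down the start times in the schedule of $T$ colors $H$ with at most $v(T)$ colors. Approximating the chromatic number within $n^{1-\varepsilon}$ is NP-hard [16]. ∎

## 6 Towards an Implementable Makespan-Based GCM

By Lemma 2, each scheduler of Section 4.2 makes TPM satisfy Storage Key-Time Monotonicity, Set Inclusion and Transaction Bundling. Efficiency holds by definition, and gas is computable within the scheduler's running time. The Neighborhood scheduler is the simple candidate for implementation. The Relaxation scheduler shows what is possible in principle, but its constants are far too large for practice.

The waiting need not take place physically. A node can execute the underlying schedule immediately while the protocol bills $v(T)$. The three incentive properties remain exact. On the classes in Theorem 12, the bill then exceeds the actual execution time by a factor of at most $1+7\varepsilon$.

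This small tolerance matters. On conflict-free blocks, any two of monotonicity, promptness and polynomial time permit a ratio arbitrarily close to 1: use the optimal scheduler, the scheme of Hochbaum and Shmoys [11], or the Packing scheduler. Requiring all three costs a factor of at least 2, unless P = NP.

## 7 Related Work

### 7.1 Fees for Parallel Execution

The model, TPM and the monotonicity assumptions are due to Acilan et al. [1]. They also observe the connection with graph coloring used in Theorem 14. Wadhwa et al. [15] show that a shill-proofness requirement is incompatible with Efficiency, and they analyze the revenue of greedy block construction. Corollary 4 concerns two properties that are compatible under the optimal scheduler and become incompatible under every greedy one. Karmegam et al. [13] study scheduling and block construction on multiple cores as optimization problems.

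### 7.2 Scheduling Anomalies

Graham [10] bounded the anomalies of list scheduling. Garey and Graham [7] treated resource constraints, and the $(n+1)/2$ argument in Theorem 3(3) goes back to them; see also Even et al. [6]. Gillies and Liu [9] exhibit task systems with precedence constraints on which list scheduling has worst-case performance. Theorem 3 uses only lock conflicts, and it controls every greedy schedule of both blocks in a pair.

### 7.3 Approximation Algorithms and Fair Shares

Scheduling with conflicts was introduced for unit lengths by Baker and Coffman [3]. It is APX-hard already on two machines [6]. For one resource per job and a fixed number of machines, Dósa et al. [5] and Deppert et al. [4] give efficient approximation schemes, with no monotonicity requirement. For identical threads, Theorem 12(2) extends this to bounded width and adds monotonicity.

Our deadline tests follow the dual approximation method of [11]. Discarding a band of medium sizes and inserting small jobs greedily is a standard technique, used for example in [14]. The AnyPrice share, its two dual definitions and its pseudo-polynomial computability come from [2]. We are not aware of an earlier use of it as a makespan.

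## 8 Conclusion

Monotonicity is exactly what TPM needs from its scheduler. Greedy schedulers cannot provide it on four or more threads. Efficient prompt schedulers pay at least a factor 2 for it, unless P = NP. With deliberate waiting, its cost is arbitrarily small on conflict-free blocks and, for fixed $n$, on blocks of bounded width.

Two questions remain open. We do not know whether a prompt monotone scheduler can attain ratio 2 on conflict-free blocks in polynomial time for binary lengths and $n\ge3$. We also do not know the largest unavoidable greedy anomaly, which lies between $n/3$ and $(n+1)/2$.

## A Proofs Omitted From Section 3

We specify blocks by their conflict graphs, with one key per edge and one private key per transaction.

Fix integers $w\ge3$ and $r\ge3w$, and put $q=r^2$. The *grid* $G$ consists of transactions $x(\ell,i,j)$ with $\ell\in[3]$, $i=(i_1,i_2)\in[r]^2$ and $j\in[w]$. All lengths lie in $(1,1+1/q)$. Fixing $\ell$ gives a *layer*, fixing $(\ell,i)$ a *row*, fixing $j$ a *column*, and fixing $(\ell,j)$ a *pile*.

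Two grid transactions are compatible exactly when they lie in the same row, or in different piles of the same column. A pairwise compatible set therefore lies within one row or one column, and has at most one member per pile. A *triple* is a set with one transaction from each of the three piles of a column. Each row has total length less than $2w$.

**Lemma 15.** *There is a constant $C_w$, depending only on $w$, with the following property. Let a generic block consist of $G$, at most $n-3$ transactions that conflict with nothing, and $s$ extra transactions of length at most $3w$ with arbitrary conflicts. Then every greedy schedule has makespan at least $wq-C_w(s+1)$.*

*Proof.* Let $M$ be the last completion time in $G$, and let $R(\tau)$ be the set of grid transactions running at time $\tau$. Let $Z(\tau)$ be the amount of time before $\tau$ during which $R$ is not a triple. We show that $Z(M)=O_w(s+1)$.

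A column is *closed* once all transactions of one of its piles have started, and *open* before that. The closing times cut $[0,M)$ into at most $w+1$ intervals. Fix one of them, $[a,b)$.

*Closed columns have little work left.* At time $a$, some pile of each closed column has remaining work less than 2. The total lengths of two piles differ by less than 1. The work already done on two piles of the same column differs by at most $Z(a)$, since a triple advances both equally. So each pile of a closed column has remaining work less than $Z(a)+3$, and hence at most $Z(a)+4$ unfinished transactions.

*Mark* the rows containing these unfinished transactions. There are at most $3w(Z(a)+4)$ marked rows. The time in $[a,b)$ during which an extra transaction or a member of a marked row runs is at most
$$6w^2(Z(a)+4)+3ws.$$

*Open columns trap the schedule.* Deleting the times at which extra transactions run leaves at most $s+1$ subintervals of $[a,b)$. Fix one of them, $I$. Greediness makes $R$ non-empty throughout $I$.

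If $\tau\in I$ and $R(\tau)$ lies in an open column, then $R(\tau)$ is a triple. Otherwise a thread would be idle, and a missing pile would contain an unstarted transaction compatible with everything running.

The set $R$ changes only at completion times, and only one transaction finishes at a time. This has two consequences within $I$.

1. If $R$ is a triple in an open column, it remains so. At least two members survive each completion, and they confine $R$ to that column.
2. If $R$ has at least two members in an unmarked row, then after the next completion either this still holds for the same row, or $R$ is a triple in an open column. Indeed, some member survives and confines $R$ to its row or its column. That column is open because the row is unmarked.

Consider the first time in $I$, if any, at which no member of a marked row runs. All members of $R$ then lie in open columns, so we are in situation 1 or 2. Situation 2 lasts less than $2w$. From this time on, $R$ is therefore a triple for all but $2w$ time units of $I$.

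Combining the bounds gives
$$Z(b)\le Z(a)+6w^2(Z(a)+4)+3ws+2w(s+1).$$
Iterating at most $w+1$ times from $Z(0)=0$ yields $Z(M)=O_w(s+1)$. Finally, $3wq\le t(G)\le3M+wZ(M)$. ∎

*Proof of Theorem 3.* All lengths below range over open intervals, so we can choose them rational and generic.

**(1)** Take $w=n$ and $T=G$. Obtain $T'$ by adding keys so that any two transactions in different rows conflict. A greedy schedule of $T'$ executes whole rows one after another and takes at most $3(q+1)$. By Lemma 15, a greedy schedule of $T$ takes at least $nq-C_n$. Let $r\to\infty$.

**(2)** Take $w=n-6$. Form $T'$ by adding the following transactions to $G$ for each $\ell\in\{2,3\}$.

- There are two *families* of $r$ *guards* $g(\ell,c,u)$, with $c\in\{1,2\}$ and $u\in[r]$. Their lengths lie in $(2w,3w)$. The guard $g(\ell,c,u)$ conflicts exactly with the other guards of its family $(\ell,c)$ and with those $x(\ell,i,j)$ that have $i_c\ne u$.
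- There is one *blocker* $B_\ell$, which conflicts exactly with the grid transactions of layer $\ell$.

Choose
$$t(B_2)\in(q+2w+1,\;q+2w+2),\qquad t(B_3)\in(2q+4w+3,\;2q+4w+4).$$

*Every greedy schedule of $T'$ is short.* A pairwise compatible set has at most $w+4+2=n$ members. Hence, at all times, every unstarted transaction conflicts with a running one.

At time 0, the running transactions of layer $\ell\in\{2,3\}$ lie in one row. In each of the two families, the guard matching that row conflicts with none of them. If none are running, this holds for any guard. So some guard of each family starts at time 0.

These two guards permit only one row of layer $\ell$ to run during $[0,2w)$. That row has total length less than $2w$. At some time before $2w$, therefore, no transaction of the layer runs, and $B_\ell$ must have started by then.

While $B_\ell$ runs, each of its two guard families runs without pause until it is exhausted. Since $t(B_\ell)>q\ge3wr$, these guards finish before $B_\ell$ does.

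Now suppose that, during an interval of length $q+1$, no other layer runs and no guard or blocker of a given layer runs. Then the given layer executes one row after another, running all unfinished members of a row together. It has $q$ rows, so it finishes within the interval. We apply this three times.

- Layer 1 finishes by $q+2w+1$, since both blockers run throughout $[2w,q+2w+1)$.
- $B_2$ finishes between $q+2w+1$ and $q+4w+2$. So layer 2 finishes by $2q+4w+3$, while $B_3$ is still running.
- $B_3$ finishes by $2q+6w+4$. So layer 3 finishes by $3q+6w+5$.

The makespan is thus at most $3q+6w+5$.

*Every greedy schedule of $T$ is long.* We define $T$ according to the operation.

- For adding, delete both blockers from $T'$.
- For enlarging, reduce each blocker's key set to its private key.
- For bundling, split each blocker in two. One part has length less than 1 and all of the blocker's keys except the private one. The other has the remaining length and only the private key.

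In each case, two operations turn $T$ into $T'$, and Lemma 15 applies with $s\le4r+2$. The ratio of the makespans is at least
$$\frac{wr^2-C_w(4r+3)}{3r^2+6w+5},$$
which tends to $(n-6)/3$ as $r\to\infty$.

**(3)** In a greedy schedule of $T$, suppose that $x$ runs alone at some time and $y\ne x$ runs alone later. Then $y$ had not started at the earlier time, so it conflicts with $x$. The transactions that ever run alone therefore conflict pairwise, and their total length is at most $\mathrm{OPT}(T)$.

At all other times before the end, at least two transactions run. Hence $2v(T)-\mathrm{OPT}(T)\le t(T)\le n\,\mathrm{OPT}(T)$. The claim follows from $\mathrm{OPT}(T)\le\mathrm{OPT}(T')\le v(T')$. ∎

## B Proofs Omitted From Section 5

### B.1 The Token Scheduler

*Proof of Theorem 10, continued.* Every $b_j(T)$ is the length of a set of components, so the maximum over $j$ is attained. Placing all tokens on one component shows that no component is longer than $v(T)$.

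*Monotonicity.* If $f$ witnesses $T\preceq T'$, move the tokens of a placement for $T$ along $f$. A set of components of $T'$ holding enough tokens has a preimage that holds equally many and is no longer. Hence $b_j(T)\le b_j(T')$ for every $j$.

*Ratio.* For a conflict-free block and any placement, take the two threads of an optimal schedule that hold the most tokens. They hold at least a fraction $2/n\ge\theta_j$ of them. So $v(T)\le2\,\mathrm{OPT}(T)$.

*Only small $j$ matter.* There are at most $m$ components. Let $J$ be the least index with $m2^{-J}\le\theta_J-\theta_{J+1}$. For fixed $n$, we have $2^J=O(m\log^2m)$.

Given non-negative weights $p_c$ on the components that sum to 1, place $2^J$ tokens with at most $\lceil2^Jp_c\rceil$ on component $c$. Any set holding at least $\theta_J2^J$ tokens then has weight at least
$$\theta_J-m2^{-J}\ge\theta_{J+1}.$$
Taking $p$ proportional to a placement of largest cost for some $j>J$ gives $b_J(T)\ge b_j(T)$. Taking $p$ proportional to the lengths gives $b_J(T)\ge2t(T)/(n+2)$. In particular, the realization argument of Section 5.1 applies.

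*Only sorted placements matter.* Suppose that component $c$ is at least as long as $c'$ but holds fewer tokens. Swapping their tokens does not decrease the cost. To see this, take a set holding enough tokens after the swap. If it contains $c$ but not $c'$, replace $c$ by $c'$, and otherwise keep it. The result is no longer and held enough tokens before the swap.

It therefore suffices to sort the components by length and enumerate the integer partitions of $2^j$ for $j\le J$. An integer $R$ has $2^{O(\sqrt R)}$ partitions, so there are $2^{O(\sqrt m\log m)}$ placements to consider. For each one, the knapsack dynamic program indexed by token count finds the exact cost, and a set attaining it, in polynomial time. ∎

### B.2 The Deadline Tests

*Proof of Lemma 13.* Rescale so that $D=1$.

**Packing test.** There are at most $\varepsilon^{-2}$ positive rounded lengths. Dynamic programming over the number of components of each rounded length decides the test in polynomial time for fixed $\varepsilon$.

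If the test accepts, keep the components of length at least $\varepsilon$ in their bins. There are at most $1/\varepsilon$ per bin, so the true loads are at most $1+\varepsilon$. Add each remaining component to a least loaded bin, whose load is at most $t(T)/n\le1$. Running each bin on one thread gives makespan at most $1+\varepsilon$.

**Relaxation test.** Assume $t(T)\le n$ and $A(T)\le dn$.

*Deciding the test.* For any threshold $\alpha>0$, there are at most $n/\alpha$ long transactions and at most $dn/\alpha$ heavy keys. The *type* of a short transaction is its set of heavy keys, which may be empty.

Enumerate the orders of the start and end events of the long transactions. An order divides time into *phases*, each with a known set of active long transactions. A *piece* is a phase together with a multiset of types, such that these types and the key sets of the active long transactions are pairwise disjoint and number at most $n$ in total. The number of pieces is at most
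$$P(\alpha)=\bigl(2\lceil n/\alpha\rceil+1\bigr)\bigl(2^{\lceil dn/\alpha\rceil}+1\bigr)^n.$$

Give each piece a non-negative duration, subject to three linear constraints:

- The durations sum to at most 1.
- For each long transaction, the pieces in which it is active have total duration equal to its length.
- Each type receives, counting multiplicity, at least the total length of its short transactions.

An $\alpha$-relaxed schedule gives a solution for some order. Conversely, a solution gives an $\alpha$-relaxed schedule by sharing the time of each type among its transactions. So we can decide existence by linear programs whose number and dimensions depend only on $n,d,\alpha$.

*Choosing $\delta$.* Put $h=dn/\varepsilon$ and $L=(d+1)n/\varepsilon$. Define
$$\delta_0=1,\qquad \delta_i=\min\left\{\frac{\delta_{i-1}}2,\ \frac{\varepsilon}{(1+h)P(\delta_{i-1})}\right\},\qquad\delta=\delta_L.$$

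*Setting transactions aside.* Suppose that the test accepts. All transaction lengths and key loads together sum to at most $(d+1)n$. Hence, for one of the $L$ disjoint bands $[\beta,\alpha)=[\delta_i,\delta_{i-1})$, the lengths and loads lying in that band sum to at most $\varepsilon$.

Set aside every transaction whose length lies in the band or which accesses a key whose load does. Also set aside every transaction with more than $h$ keys. The total length set aside is at most $\varepsilon+dn/h=2\varepsilon$.

A $\delta$-relaxed schedule is also $\alpha$-relaxed, so we can solve the linear program for $T$ at threshold $\alpha$. From now on, *long*, *short* and *heavy* refer to $\alpha$. Every remaining short transaction has length less than $\beta$ and at most $h$ keys. Each of its non-heavy keys has load less than $\beta$.

*Building the schedule.* Keep the pieces of positive duration, in phase order. Each occurrence of a type in a piece is a *lane*. Assign the remaining short transactions of each type to its lanes, moving to the next lane once the assigned length reaches the duration of the piece. All transactions are assigned, and no lane exceeds its duration by more than $\beta$.

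Lengthen every piece by $(1+h)\beta$. Each remaining long transaction runs within the consecutive pieces in which it is active. Inside a piece, an idle lane starts one of its transactions whenever one is compatible with everything running. Simultaneous choices are resolved in a fixed order.

Let $x$ be the last transaction that a lane starts. Whenever the lane was idle before that, $x$ shared a key with a running transaction. By the definition of a piece, this key is not heavy, so its load is less than $\beta$. The lane's idle time before starting $x$ is therefore at most $h\beta$, and the lane finishes within the lengthened piece.

No conflicting transactions overlap, and at most $n$ run at any time, so their intervals can be assigned to $n$ threads. Finally, run the set-aside transactions sequentially at the end. The makespan is at most
$$1+P(\alpha)(1+h)\beta+2\varepsilon\le1+3\varepsilon.\qquad∎$$
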